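# Smoothed Linear Convergence and Support Vector Identification of SMO with the Gaussian Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized sequential minimal optimization (SMO) converges linearly and, on nondegenerate problems, identifies the support vectors in finite time. We bound the constants in both statements for Gaussian-kernel classification with randomly perturbed inputs. The dimension is arbitrary, and the radius of the data may be polylogarithmic in units of the bandwidth. With high probability, either the support vector machine (SVM) assigns every training point to the same class, or SMO identifies the exact support vectors in a quasi-polynomial expected number of iterations. The bound is quasi-polynomial in the sample size $n$, the dimension, the inverse noise level, and the penalty parameter and its inverse.

The exception cannot be removed, and it is caused by the unregularized bias. On uniform one-dimensional data with unbalanced labels, there is a starting point from which every pair-selection rule needs $\exp(\Omega(n^{1/4}))$ iterations. Without the bias, the same data give a linear rate with a quasi-polynomial constant.

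## 1 Motivation

SMO [13] with the Gaussian kernel is a standard way to fit a nonlinear SVM. She and Schmidt [17] showed that its randomized variants converge linearly, as stochastic dual coordinate ascent (SDCA) does when there is no bias. They also showed that these variants identify the support vectors under nondegeneracy conditions. Both results rest on a quadratic growth constant $\mu$, whose positivity follows from Hoffman's bound [11].

Related rates [8, 9, 15] and identification bounds [4] also depend on a growth constant or on the smallest eigenvalue of the kernel matrix. For bounded data in a fixed dimension $d$, that eigenvalue is at most $\exp(-\Omega(n^{1/d}))$ [1]. These results therefore leave open whether identification happens in any reasonable time, and Glasmachers [6] reports that the final phase of SMO is rarely reached in experiments.

We study this question in the smoothed model of Spielman and Teng [18], with noise on the inputs only. Theorems 1 and 2 give quasi-polynomial bounds on $1/\mu$ and on the identification time, for data of bounded radius whose decision function is not almost constant. Theorem 3 shows that both bounds fail without the last condition.

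Smoothed analyses exist for the perceptron [3], while the polytope condition numbers of Frank–Wolfe methods can remain exponentially bad after smoothing [14]. We know of no earlier bound of our kind for the Gaussian-kernel SVM.

## 2 Problem Definition

We are given points $z_1,\dots,z_n\in\mathbb R^d$, with $n\ge2$, and labels $y\in\{\pm1\}^n$. We choose units so that the kernel is $K(z,z')=\exp(-\|z-z'\|^2/2)$, and we also write $K$ for the kernel matrix. The problem is

$$\min_{x\in\mathcal X} f(x)=\tfrac12x^TKx-y^Tx,\qquad \mathcal X=\Big\{x \;\Big|\; l\le x\le u,\ \sum_i x_i=0\Big\}\neq\emptyset, \tag{1}$$

where $-C\le l_i\le u_i\le C$. The SVM dual has the *standard bounds*, which are $[0,C]$ when $y_i=1$ and $[-C,0]$ when $y_i=-1$.

For distinct points the solution $x^*$ is unique. Its nonzero coordinates are the support vectors, and we call $i$ *free* if $l_i<x_i^*<u_i$. Let $b$ be an optimal multiplier of the equality constraint. The decision function is $h(z)=\sum_ix_i^*K(z_i,z)+b$, and we put $g_i=h(z_i)-y_i$. The problem *without bias* omits the equality constraint and has $b=0$.

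In both problems the optimality conditions give, for feasible $x$ and $r=x-x^*$,

$$f(x)-f^*=\tfrac12\|r\|_K^2+\sum_i|g_i||r_i|,\qquad \|r\|_K^2=r^TKr. \tag{2}$$

Quadratic growth (QG) with constant $\mu$ means that

$$f(x)-f^*\ge\tfrac\mu2\|x-x^*\|^2\quad\text{for all feasible }x. \tag{3}$$

Call a random vector *$\sigma$-smooth* if each coordinate, conditioned on the others, has a density bounded by $1/\sigma$. **We assume that the points are independent and $\sigma$-smooth.** This covers arbitrary points perturbed by $\mathcal N(0,\sigma^2I)$ noise.

**Definition 1.** *The function $h$ is $\nu$-nonconstant if $\max_i|h(z_i)-1|\ge\nu$ and $\max_i|h(z_i)+1|\ge\nu$.*

If the SVM assigns at least one training point to each class, then $h$ is $1$-nonconstant.

We fix $R\ge1$ and $\sigma,\nu,\delta\in(0,1]$. Let $\mathcal B$ be the ball $\|z\|\le R$, and set

$$\Lambda=R^2+\ln\frac{nd\max\{C,1/C\}}{\sigma\nu\delta}.$$

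All implied constants are absolute.

We use four facts about the Hilbert space $\mathcal H$ of the kernel.

- **(F1)** For $\psi\in\mathcal H$, we have $|\psi(z)|\le\|\psi\|_{\mathcal H}$ and $\|r\|_K=\max_{\|\psi\|_{\mathcal H}\le1}\sum_ir_i\psi(z_i)$.
- **(F2)** If a polynomial $P$ has degree $p$ and its absolute coefficients sum to $S$, then $\|Pe^{-\|z\|^2/2}\|_{\mathcal H}\le S\sqrt{p!}$.
- **(F3)** Derivatives of $\psi$ of order $k$ along unit vectors are at most $2^{k/2}\sqrt{k!}\,\|\psi\|_{\mathcal H}$ in absolute value.
- **(F4)** If the first coordinates of $k$ points in $\mathcal B$ are $\varsigma$-separated, with $\varsigma\le1$, then their kernel matrix has smallest eigenvalue at least $e^{-R^2}(\varsigma/(2Rk))^{2k}$.

(F1) is the reproducing property. (F2) holds because the functions $z^\gamma e^{-\|z\|^2/2}/\sqrt{\gamma!}$ are orthonormal [19]. For (F3), write $K(z,z')=\mathbb E\cos\langle\xi,z-z'\rangle$ with $\xi$ standard normal. The derivative of the feature map along $v_1,\dots,v_k$ then has squared norm $\mathbb E\prod_j\langle\xi,v_j\rangle^2\le(2k-1)!!\le2^kk!$. For (F4), apply (F1) and (F2) to the polynomial in the first coordinate that vanishes at all but one of the points.

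## 3 Small Values at Perturbed Points

We need to limit the number of sample points at which a function can be small, even if the function is chosen after the points. Let $\|\nabla^kQ\|$ be the Euclidean norm of the tensor of all partial derivatives of order $k$.

**Definition 2.** *A polynomial $Q$ is $N$-nonflat on a set $\Omega$ if for every $z\in\Omega$ there is a $k$ with $0\le k\le N$ and $\|\nabla^kQ(z)\|\ge e^{-N}$.*

**Definition 3.** *$\mathcal A(M)$ is the convex class of smooth functions whose derivatives of each order $k\ge1$ along unit vectors are everywhere at most $M2^k\sqrt{k!}$ in absolute value.*

The first lemma compares a polynomial with its derivatives, in the spirit of Kane's strong anticoncentration inequality [7].

**Lemma 1.** *Let $z\in\mathbb R^p$ be $\sigma$-smooth. Let $Q$ have degree at most $q$ and be $N$-nonflat on $\Omega$, with $N\ge1$. For $0<t\le1/3$,*

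$$\Pr\big(z\in\Omega,\ |Q(z)|\le t^{2N}\big)\le4q^3p^{3/2}t/\sigma.$$

*Proof.* On this event $|Q(z)|<t^k\|\nabla^kQ(z)\|$ for some $k$. Hence $\|\nabla^{j-1}Q(z)\|<t\|\nabla^jQ(z)\|$ for some $1\le j\le q$. For some coordinate, the restriction $P$ of $\nabla^{j-1}Q$ to that coordinate line therefore satisfies $\|P\|<t'\|P'\|$ at $z$, where $t'=t\sqrt p$.

We bound the length of the subset of a line where this happens. If $P$ is scalar, the inequality forces the point to be within $qt'$ of a complex root, so the length is at most $2q^2t'$.

If $P$ is vector-valued, take a standard normal $\xi$ and put $X=\langle\xi,P\rangle$ and $Y=t'\langle\xi,P'\rangle$. Wherever $\|P\|<t'\|P'\|$, the Gaussians $Y-X$ and $Y+X$ are positively correlated, so $\Pr(|X|<|Y|)\ge1/2$. By Fubini's theorem the length is at most $4q^2t'$.

Multiply by $1/\sigma$ and sum over $j$ and the $p$ coordinates. ∎

**Lemma 2.** *Let $\lambda\ge1$, $N=\lceil200\lambda\rceil$ and $q=3N^2$. Let $\Omega$ be the ball of radius $\sqrt\lambda$ about $0$. Suppose that $\psi\in\mathcal A(e^\lambda)$ and $|\psi(z^\circ)|\ge1$ for some $z^\circ\in\Omega$. Then the degree-$q$ Taylor polynomial $Q$ of $\psi$ at $0$ is $N$-nonflat on $\Omega$, and $|\psi-Q|\le\frac12e^{-2N^2}$ on $\Omega$.*

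*Proof.* Fix $z\in\Omega$ and expand $\psi$ from $z$ to $z^\circ$ along a unit vector $v$. The remainder of order $N$ is at most $e^\lambda(4\sqrt\lambda)^N/\sqrt{N!}\le1/2$. Thus $|\partial_v^k\psi(z)|\ge\frac12e^{-2\sqrt\lambda}$ for some $k<N$.

For every $k<N$, the polynomial $\partial_v^kQ$ is the Taylor polynomial of $\partial_v^k\psi$ of degree $q-k$. Therefore

$$|\partial_v^k(\psi-Q)(z)|\le\frac{e^\lambda(2\sqrt\lambda)^{q+1}\sqrt{(q+1)!}}{(q+1-k)!}\le\frac{e^\lambda N!\,(4\sqrt\lambda)^{q+1}}{\sqrt{(q+1)!}}\le2^{-q}\le\tfrac12e^{-2N^2}.$$

Both claims follow. ∎

The next lemma makes Lemma 1 uniform by sample compression [10]. The factor $3/2$ matters in Section 4.

**Lemma 3.** *Let $\mathcal K$ be a fixed convex set of polynomials on $\mathbb R^d$ that lies in an affine space of dimension $m$. Suppose that its members have degree at most $q$ and are $N$-nonflat on $\mathcal B$. Let $0<t\le1/3$ and $\beta=4q^3d^{3/2}t/\sigma$. With probability at least $1-4n^3\beta$, no $Q\in\mathcal K$ satisfies $|Q(z_i)|\le t^{2N}$ at more than $3m/2$ sample points in $\mathcal B$.*

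*Proof.* We may assume that $\mathcal K$ is closed and that $4n^3\beta\le1$. For an index set $I$, let $Q_I$ be the member of $\mathcal K$ of least Euclidean coefficient norm with $|Q(z_i)|\le t^{2N}$ for all $i\in I$. It is unique when it exists.

Suppose that a set $T$ violates the claim. The slabs indexed by $T$ all contain $Q_T$, and their intersection misses the convex set $\{Q\in\mathcal K:\|Q\|<\|Q_T\|\}$. By Helly's theorem, $Q_T=Q_I$ for some $I\subseteq T$ with $|I|\le m$.

So $Q_I$ is small at $m'=\lfloor m/2\rfloor+1$ points outside $I$. For fixed $I$, those points are independent of $Q_I$. Lemma 1 and a union bound give probability at most

$$(n+1)^m(n\beta)^{m'}\le(4n^3\beta)^{m'}\le4n^3\beta.\qquad∎$$

## 4 Convergence Analysis

**Theorem 1.** *There is an absolute constant $c$ such that the following holds with probability at least $1-\delta$. If all points lie in $\mathcal B$, then QG holds with*

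$$\mu=\exp(-c\Lambda^5)$$

*simultaneously for all labels and bounds in (1) for which $h$ is $\nu$-nonconstant. If $\nu\le1/2$, the same $\mu$ is valid for the problem without bias, with no condition on $h$.*

The two terms in (2) control different coordinates. We show that few points lie near the margin, so the linear term controls all but a small set. We then show that the quadratic term controls every small set.

We first fix one good event. Put

$$\lambda=9\Lambda,\quad N=\lceil200\lambda\rceil,\quad q=3N^2,\quad D=\binom{q+d}{d},\quad s=\min\{n,3D\}.$$

Let $z_0$ be a fixed point of norm $R+\sqrt{2\Lambda}\le\sqrt\lambda$. We apply Lemma 3, with $t=e^{-N}$, to two families of convex sets.

1. For $a=0,\dots,n$, take the degree-$q$ Taylor polynomials of all $\psi\in\mathcal A(e^\lambda)$ with $\psi(z_a)\ge1$. They lie in a space of dimension $D$ and are $N$-nonflat by Lemma 2. For $a\ge1$ we condition on $z_a\in\mathcal B$ and apply Lemma 3 to the other points.

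2. Order the monomials by degree and let $V_m$ be the span of the first $m+1$. For $1\le m\le s/2$ and each monomial $z^\gamma$ in $V_m$, take the members of $V_m$ whose $z^\gamma$-coefficient is $1$. This set has dimension $m$. Its members have degree at most $4q$, since $\binom{4q+d}{d}\ge2D\ge m+1$. They are $4q$-nonflat on $\mathcal B$, since Taylor's formula gives $1\le|\partial^\gamma Q(0)|\le e^R\max_k\|\nabla^kQ(z)\|$.

There are at most $2n^2$ sets. The total failure probability is at most $32n^5(4q)^3d^{3/2}e^{-N}/\sigma\le\delta$, because $N\ge1800\Lambda$. For the rest of this section we assume that no failure occurs and that all points lie in $\mathcal B$.

**Lemma 4.** *In either case of Theorem 1, at most $s$ indices have $|g_i|\le\epsilon_0$, where $\epsilon_0=\frac\nu2e^{-2N^2}$.*

*Proof.* Fix $\bar y\in\{\pm1\}$. There is an $a$ with $|h(z_a)-\bar y|\ge\nu$. With the bias, this is Definition 1. Without the bias, take $a=0$ and use $|h(z_0)|\le Cne^{-\Lambda}\le1/2$.

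Since $\|x^*\|_K\le Cn$, (F3) shows that one of the functions $\psi=\pm(h-\bar y)/\nu$ lies in $\mathcal A(e^\lambda)$ and has $\psi(z_a)\ge1$. If $|h(z_i)-\bar y|\le\epsilon_0$, then $i\ne a$, and by Lemma 2 the Taylor polynomial satisfies $|Q(z_i)|\le e^{-2N^2}=t^{2N}$. By the first family, this happens for at most $3D/2$ indices. Sum over the two values of $\bar y$. ∎

The next lemma is a robust Kruskal rank bound, a property studied for tensor products of perturbed vectors in [2]. A direct union bound over subsets would lose a factor $n^s$. We avoid this by multiplying polynomials that each remove half of the remaining points.

Write $r_{(1)}\ge\dots\ge r_{(n)}$ for the sorted absolute entries of $r$, and put $r_{(n+1)}=0$.

**Lemma 5.** *Every $r\in\mathbb R^n$ satisfies $\|r\|_\infty\le\Gamma\,(\|r\|_K+r_{(s+1)})$, where $\Gamma=\exp(O(\Lambda^5))$.*

*Proof.* Let $\eta=t^{8q}=e^{-24N^3}$. Call a polynomial *normalized* if it lies in some $V_m$ with $1\le m\le s/2$ and its largest absolute coefficient is $1$.

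*Claim.* Let $U\subseteq T$ be index sets with $1\le|T|\le s$ and $|U|\ge|T|/2$, and let $k=\lceil\log_2|T|\rceil$. There are an $i\in U$ and a product $P$ of $k$ normalized polynomials such that $P$ vanishes at the points of $T\setminus\{i\}$ and $|P(z_i)|\ge\eta^k$.

For $|T|=1$ take $P=1$. Otherwise shrink $U$ to size $\lceil|T|/2\rceil$ and let $m=|T\setminus U|\le|U|$. Since $\dim V_m=m+1$, some normalized $Q\in V_m$ vanishes on $T\setminus U$. By the second family, $|Q|\le\eta$ at no more than $m/2$ further points. So $U'=\{i\in U:|Q(z_i)|>\eta\}$ contains at least half of $U$. Apply induction to $U'\subseteq U$ and multiply by $Q$. This proves the claim.

The product $P$ has degree at most $4qk$ and coefficient sum at most $n^k$, where $k=O(\Lambda)$. By (F2), rescaling $Pe^{-\|z\|^2/2}$ gives a function of unit norm that vanishes on $T\setminus\{i\}$ and has absolute value at least $\kappa=\exp(-O(\Lambda^4))$ at $z_i$.

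For $2\le j\le s+1$, let $T$ index the $j-1$ largest entries of $r$ in absolute value, and let $U$ index the $\lfloor j/2\rfloor$ largest. Then (F1) gives

$$\kappa\,r_{(\lfloor j/2\rfloor)}\le\|r\|_K+n\,r_{(j)}.$$

Thus $\|r\|_K+r_{(j)}$ grows by a factor of at most $2n/\kappa$ when $j$ is replaced by $\lfloor j/2\rfloor$. Starting from $j=s+1$, we reach $j=1$ in $O(\Lambda)$ steps. ∎

*Proof of Theorem 1.* Let $r=x-x^*$ and $E=f(x)-f^*$. By (2), $\|r\|_K^2\le2E$. If $s<n$, Lemma 4 shows that one of the $s+1$ largest entries of $r$ has $|g_i|>\epsilon_0$. In all cases, therefore, $r_{(s+1)}\le E/\epsilon_0$. We also have $r_{(s+1)}\le2C$. Lemma 5 now gives

$$\|r\|^2\le2n\Gamma^2\big(2+2C/\epsilon_0\big)E=\exp(O(\Lambda^5))\,E.\qquad∎$$

## 5 Sequential Minimal Optimization

An SMO update of the pair $\{i,j\}$ is $x^{k+1}=x^k+\tau(e_i-e_j)$, where $\tau$ minimizes

$$\tau\big(\nabla_if(x^k)-\nabla_jf(x^k)\big)+\tfrac12a_{ij}\tau^2 \tag{4}$$

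subject to the bounds. We allow any $a_{ij}$ with $2-2K_{ij}\le a_{ij}\le2n$. The lower end is exact minimization. The upper end is the projected-gradient update with Lipschitz constant $n$. These are the two variants in [17]. *Randomized SMO* draws the pair uniformly at each iteration.

We recall the argument of [12, 17] to make its constant explicit. Write $x^*-x$ as a sum of vectors $d^p$, each a multiple of $e_i-e_j$ for a distinct pair $p$, whose signs agree with those of $x^*-x$. Then $x+\theta d^p$ is feasible for $\theta\in[0,1]$, and $\sum_p\|d^p\|^2\le\|x-x^*\|^2$. The decreases obtained from these pairs sum to at least

$$\theta\langle\nabla f(x),x-x^*\rangle-\tfrac n2\theta^2\|x-x^*\|^2\ge\big(\theta-\theta^2n/\mu\big)(f(x)-f^*).$$

Taking $\theta=\mu/(2n)$ and averaging over the pairs gives

$$\mathbb E[f(x^k)]-f^*\le\Big(1-\frac{\mu}{2n^3}\Big)^k(f(x^0)-f^*). \tag{5}$$

Under Theorem 1, expected accuracy $\varepsilon\le1/2$ therefore takes $\exp(O(\Lambda^5))\ln(1/\varepsilon)$ iterations. Using single coordinates in place of pairs gives SDCA the rate $1-\mu/(4n)$ on the problem without bias.

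### 5.1 Support Vector Identification

**Definition 4.** *The identification time is the first $k$ such that $x^k$ and all later iterates have exactly the same coordinates at the lower bound, and at the upper bound, as $x^*$.*

**Theorem 2.** *Fix labels containing both classes, independently of the points, and use the standard bounds. With probability at least $1-2\delta$ over the points, the following holds. If all points lie in $\mathcal B$ and $h$ is $\nu$-nonconstant, then from every feasible start the expected identification time of randomized SMO is at most $\exp(O(\Lambda^5))$.*

We first show that nondegeneracy follows from the noise. An exponentially small margin is enough, because only its logarithm enters the iteration count.

**Lemma 6.** *Take labels and bounds as in Theorem 2. There is a $\Delta=\exp(-O(n^2\Lambda^2))$, with $\Delta\le C$, such that the following holds with probability at least $1-\delta$. If all points lie in $\mathcal B$, then*

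1. *$|\nabla_if(x^*)-\nabla_jf(x^*)|\ge\Delta$ whenever $i\ne j$ are not both free, and*
2. *every free coordinate of $x^*$ is at least $\Delta$ from its bounds.*

*Proof.* With probability at least $1-\delta/2$, the first coordinates of the points are $\sigma\delta/(2n^2)$-separated.

A *pattern* is a nonempty proper index set $F$ together with a choice of $\hat x_k\in\{l_k,u_k\}$ for each $k\notin F$. It determines $\hat x_F$, a bias, and the corresponding function $\hat h$ through the equations $\sum_k\hat x_k=0$ and $\hat h(z_a)=y_a$ for $a\in F$. Put $\hat g_k=\hat h(z_k)-y_k$. The pattern is *trivial* if $F$ has only one label and $\hat x_k=0$ for all $k\notin F$.

Fix a nontrivial pattern, an index $i\notin F$, and $j\ne i$. Condition on the points of $F$, assumed separated and in $\mathcal B$. We regard $G=\hat g_i-\hat g_j$ as a function of the $\sigma$-smooth vector $\zeta=(z_k)_{k\notin F}$.

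By (F4), the linear system defining the pattern has an inverse of norm $e^{O(n\Lambda)}$. So $G$ is a linear combination of products of at most two kernel values, with total coefficient mass $e^{O(n\Lambda)}$. Each product has the form $\mathbb E\cos\langle\xi,A\zeta-v\rangle$ with $\|A\|\le2$. Since $\mathbb E|\xi_1|^k\le\sqrt{k!}$, we get $G\in\mathcal A(e^{O(n\Lambda)})$.

Next we find a configuration where $G$ is not too small. Begin with all points outside $F$ placed on one point of $F$.

- If $F$ has both labels, move $z_i$ to a point of $F$ with the other label. This changes $G$ by $2$.
- Otherwise choose $k\notin F$ with $\hat x_k\ne0$, taking $k\in\{i,j\}$ if possible. Move $z_k$ to a point $z^\circ\in\mathcal B$ whose first coordinate is at least $1/n$ from those of $F$. If $k\notin\{i,j\}$, then $\hat x_i=0$, and we move $z_i$ to $z^\circ$ as well. Exactly one of $\hat g_i$ and $\hat g_j$ changes. The change is $\hat x_k$ times the squared distance in $\mathcal H$ from $K(z^\circ,\cdot)$ to the affine hull of $\{K(z_a,\cdot)\}_{a\in F}$. By (F4), its absolute value is at least $e^{-O(n\Lambda)}$.

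Hence $|G(\zeta^\circ)|\ge e^{-O(n\Lambda)}$ for some $\zeta^\circ$ of norm at most $R\sqrt n$. Apply Lemmas 2 and 1 to $G/|G(\zeta^\circ)|$, with $\lambda$ a large constant multiple of $n\Lambda$ and $t=e^{-N}$. There are at most $3^nn^2$ choices of pattern and pair. A union bound shows that, except with probability $\delta/2$, all of them have $|G|\ge2\Delta$. We may take $\Delta\le\min\{1,C\}$.

Both classes are present, so $x^*\ne0$ and $x^*$ has entries of both signs. Let $F^*$ be its free set. For claim 1, use the pattern of $x^*$ with $F=F^*$, or with $F=\{j\}$ if $F^*$ is empty. It is nontrivial in both cases.

For claim 2, let $i\in F^*$. The bounds are multiples of $C$ and $x^*$ sums to zero, so $|F^*|\ge2$. Consider the pattern with $F=F^*\setminus\{i\}$ that puts coordinate $i$ at either bound and agrees with $x^*$ outside $F^*$. If it is nontrivial, then $|\hat g_i|\ge2\Delta$. If it is trivial, then $\hat h\equiv-y_i$ and $|\hat g_i|=2$.

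The vector $r=\hat x-x^*$ sums to zero and is supported on $F^*$, so $\|r\|_K^2=r_i\hat g_i$. For $a\in F$ we also have $|\hat g_i|=|(e_i-e_a)^TKr|\le\sqrt2\|r\|_K$. Thus $|r_i|\ge|\hat g_i|/2\ge\Delta$. ∎

*Proof of Theorem 2.* Assume the conclusions of Theorem 1 and Lemma 6, and let $\omega=\Delta/(8n)$. By (5) and Markov's inequality, the gap falls below $\mu\omega^2/(2n)$ after an expected $\exp(O(\Lambda^5))$ iterations. Since $f$ never increases, $\|x^k-x^*\|_1\le\omega$ from then on.

The rest makes the clipping idea of [17] quantitative. Call a non-free coordinate *misplaced* if it differs from its value in $x^*$. Every update now has $|\tau|\le\omega$. If the two coordinates are not both free, the unconstrained minimizer of (4) has magnitude at least $(\Delta-2\omega)/(2n)>\omega$. Such an update is therefore clipped.

If $\tau\ne0$, one of the two coordinates arrives at a bound. Since $\omega<\Delta\le C$, this is a misplaced coordinate arriving at its optimal value. So the number of misplaced coordinates never increases.

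While this number is positive, some pair decreases it. If a free coordinate exists, pair it with a misplaced one. Otherwise, since $x^k-x^*$ sums to zero, there is a misplaced coordinate near a lower bound and another near an upper bound, and we pair those. In both cases the optimality conditions make the update point toward the optimal bounds.

Thus an expected $n\binom n2$ further iterations leave no misplaced coordinate. Free coordinates stay interior by Lemma 6. ∎

## 6 Lower Bounds

With an unregularized bias, an SVM can degenerate to a constant classifier [16]. With the Gaussian kernel, this happens approximately when the majority class can match many moments of the minority class. The support vectors are then decided by extremely small differences in $f$.

**Theorem 3.** *Let $z_1,\dots,z_n$ be independent and uniform on $[-\rho,\rho]$, where $1/n\le\rho\le1$. Label the first $n_-=\lfloor n/25\rfloor$ points $-1$ and the other $n_+$ points $+1$. Use the standard bounds with $C=1$, and let $J=\lfloor n^{1/4}\rfloor$. The following hold with probability tending to one.*

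- *(a) Every QG constant satisfies $\mu\le e^{-J}$.*
- *(b) There is a feasible start from which the identification time exceeds $e^J$, for every sequence of pairs and every variant of (4).*
- *(c) If $\rho=1/n$, then randomized SMO with $a_{ij}=2n$, started at $x^0=0$, has identification time greater than $e^J$.*

Without the bias, Theorem 1 gives $\mu\ge\exp(-O(\ln^5n))$ on the same data.

*Proof.* Put $\varepsilon=(2\rho)^J/\sqrt{J!}$, so that $\varepsilon/\rho\le\exp(-\Omega(J\ln n))$. By (F3), each unit-norm function in $\mathcal H$ is within $\varepsilon$ of a polynomial of degree less than $J$ on $[-\rho,\rho]$. We may assume that the points are $\rho n^{-3}$-separated.

**A near-solution with full support.** Let $p(z)\in\mathbb R^J$ list the first $J$ orthonormal Legendre polynomials of the sampling distribution. Then $\|p(z)\|\le J$ and $\mathbb E\|p\|^2=J$. Define

$$W=\frac1{n_+}\sum_{y_i=1}p(z_i)p(z_i)^T,\qquad \chi=\frac1{n_-}\sum_{y_i=-1}p(z_i)-\frac1{n_+}\sum_{y_i=1}p(z_i).$$

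We have $\mathbb E\|W-I\|_F^2\le J^3/n_+$ and $\mathbb E\|\chi\|^2=O(J/n)$. So we may assume that $W\succeq I/2$ and $\|\chi\|^2\le J\ln n/n$.

Set $\bar x_i=-1$ on the negative points, and set

$$\bar x_i=\frac{n_-}{n_+}\big(1+p(z_i)^TW^{-1}\chi\big)$$

on the positive points. Then $\sum_i\bar x_ip(z_i)=0$. The positive entries differ from the constant $n_-/n_+\to1/24$ by $o(1)$ in maximum norm and by $O(\sqrt{J\ln n})$ in Euclidean norm.

Hence $\bar x$ is feasible, and (F1) gives $\|\bar x\|_K\le n\varepsilon$. Since $f\ge-2n_-$ on $\mathcal X$, we have $f(\bar x)-f^*\le n^2\varepsilon^2/2$.

**The solution has zero coordinates.** Let $S=\|x^*\|_1>0$. Apply (F1) and (F2) to $e^{-z^2/2}\prod_{y_j=-1}(z-z_j)^2$, which vanishes on the negative points. This gives

$$\|x^*\|_K\ge\frac S4\cdot\frac{(\rho n^{-3})^{2n_-}}{(4n)^{n_-}}=S\rho^{2n_-}n^{-7n_--o(n)}.$$

Suppose that $k=20n_-$ positive points are free. Then $h-1$ has $k$ zeros. By (F3) and the interpolation remainder, $|h-1|\le\|x^*\|_K(4\rho)^k/\sqrt{k!}$ on the interval. Since $\|x^*\|_K^2=\sum_ix_i^*(h(z_i)-1)$, we obtain

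$$\|x^*\|_K\le S\rho^{20n_-}n^{-10n_-+o(n)},$$

a contradiction for large $n$. At most $n_-$ positive coordinates equal $1$, and $n_+\ge24n_-$. So at least $3n_-$ positive coordinates of $x^*$ are zero.

**Parts (a) and (b).** We have $\|\bar x-x^*\|\ge1/25$, which proves (a).

Every update decreases $f$ by at least $a_{ij}\tau^2/2=\Omega(\rho^2n^{-6}\tau^2)$. From $\bar x$, every step therefore has $|\tau|=O(n^4\varepsilon/\rho)$. In $e^J$ steps each coordinate moves by $o(1)$, so none reaches zero. This proves (b).

**Part (c), the first $k_0=\lceil4n^2\ln n\rceil$ iterations.** Since $\|K(z,\cdot)-K(z',\cdot)\|_{\mathcal H}\le|z-z'|$, every feasible $x$ has $\|x\|_K\le2n_-\rho\le2/25$. The entries of $Kx$ then differ by at most $1/n$. So a same-class update has $|\tau|\le n^{-2}$.

Call $1+x_j$ the *slack* of a negative coordinate. Stop the process if a positive coordinate exceeds $1/2$. Until then, a mixed update increases the positive coordinate, and decreases the slack, by the smaller of that slack and $1/n+O(n^{-2})$.

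The leading term $\min\{1+x_j,1/n\}$ goes to a uniformly random positive point. The total received by one point, minus the average over the positive points, is a martingale. Its increments are at most $1/n$, and its total conditional variance is at most $V=k_0/(n^2n_+)=O(\ln n/n)$. By Freedman's inequality [5], its absolute value ever exceeds $a$ with probability at most $2\exp(-a^2/(2V+2a/n))$.

With high probability each coordinate is selected $O(n\ln n)$ times, so the $O(n^{-2})$ terms are negligible. All positive coordinates thus stay within $O(\ln n/\sqrt n)$ of their mean, which is at most $1/24$. In particular the process is not stopped.

A mixed update removes at least a $1/(2n)$ fraction of the slack involved, and the other updates preserve the total slack. The expected total therefore contracts by a factor $1-0.95/n^2$ per iteration. After $3n^2\ln n$ iterations it is at most $1/(2n)$ with high probability.

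From then on, each mixed update empties the slack involved. If $X$ slacks are nonzero, then $X$ decreases with probability $Xn_+/\binom n2$ and increases, by one, with probability at most $Xn_-/\binom n2$. So with high probability all negative coordinates equal $-1$ at time $k_0$. They never move again.

**Part (c), the remaining iterations.** Regard $r^k=x^k-\bar x$ as a zero-sum vector on the positive points. We have $\|r^{k_0}\|^2=O(J\ln n)$ and $\|r^{k_0}\|_\infty=o(1)$. Let $T$ be the first time after $k_0$ with $\|r^k\|_\infty>1/50$, or $\lfloor e^J\rfloor$ if that is earlier.

Before $T$, no update of two positive coordinates is clipped. The step $s^k=r^{k+1}-r^k$ has conditional mean $-\theta v^k$. Here $0<\theta\le1$ is a constant, and $v^k$ is the restriction of $Kx^k$ to the positive points with its mean subtracted. The decrease in $f$ gives $\sum_k\|s^k\|^2\le1/n$. Also,

$$\langle v^k,r^k\rangle=(x^k)^TK(x^k-\bar x)\ge-\|\bar x\|_K^2/4.$$

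It follows that

$$\mathbb E\|r^T\|^2\le\|r^{k_0}\|^2+e^Jn^2\varepsilon^2+1/n=O(J\ln n).$$

Let $P$ be the orthogonal projection of $\mathbb R^{n_+}$ onto the value vectors of polynomials of degree less than $J$. Since $W\succeq I/2$, we have $\|Pr\|_\infty\le J\sqrt{2/n_+}\,\|r\|$. Thus $\|P(r^T-r^{k_0})\|_\infty\to0$ in probability.

Next, $\|(I-P)v^k\|\le\sqrt n\,\varepsilon$. So $(I-P)(r^T-r^{k_0})$ is the sum of a martingale with second moment at most $1/n$ and a drift of norm at most $e^J\sqrt n\,\varepsilon$. Hence $\|r^T\|_\infty\to0$ in probability.

With probability tending to one, then, $T=\lfloor e^J\rfloor$ and all coordinates are still nonzero at that time. ∎

Finally, Theorem 1 lets the bounds depend on the points. In that generality, quasi-polynomial cannot be improved to polynomial.

**Proposition 1.** *Let the points be independent and uniform on $[-1,1]$. With probability tending to one, there are labels and nonstandard bounds, with $C=n^{O(1)}$, for which $h$ is $1$-nonconstant and every QG constant satisfies $\mu\le n^{-\Omega(\ln n/\ln\ln n)}$.*

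*Proof.* Let $k=\lfloor\ln n/\ln\ln n\rfloor$. Choose a set $F$ of $k$ points in an interval of length $O(k/n)$, and a disjoint set $F'$ of $k+1$ points that are $\Omega(1/k)$-separated.

By counting equations, there is a nonzero $x$ supported on $F'$, with zero sum, and a constant $\beta$ such that $\psi=\sum_jx_jK(z_j,\cdot)+\beta$ vanishes on $F$. Since $\sum_jx_j\psi(z_j)=\|x\|_K^2>0$, we can scale so that $\max_{F'}|\psi|=1$. Then $\|x\|_K^2\le\|x\|_1$, and (F4) gives $\|x\|\le k^{O(k)}=n^{O(1)}$.

Take all labels equal to $1$. Use the bounds $[-1,1]$ on $F$, and $l_i=u_i=x_i$ elsewhere. Then $x$ is optimal and $h=1+\psi$ is $1$-nonconstant.

Let $r$ be a unit vector on $F$ that annihilates the polynomials of degree less than $k-1$. The point $x+r$ is feasible, and (2) and (F3) give $\mu\le\|r\|_K^2\le k\cdot O(k/n)^{2k-2}$. ∎

## 7 Discussion

For perturbed data of polylogarithmic radius, the poor conditioning of the Gaussian kernel matrix costs randomized SMO at most a quasi-polynomial factor, unless the classifier is almost constant. The exceptional case arises with unbalanced classes and an unregularized bias, and it separates SMO from SDCA. Theorem 1 concerns the problem and not the algorithm, so it applies to any method analyzed under quadratic growth.

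The bounds are asymptotic, and we have not optimized the exponent $5$. Proposition 1 uses bounds chosen after the points, so a polynomial bound for fixed labels and standard bounds remains possible. Our lower bound from $x^0=0$ covers only the projected-gradient variant with a wide kernel. We do not know whether exact or greedy updates started at zero are also slow.
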